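# The price of exact coverage: a lower bound for confidence intervals for the signals in a noisy matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Taylor and Tibshirani gave an exact confidence interval for the signal along the $k$th pair of sample singular vectors of a matrix observed in Gaussian noise of known variance. They condition on all singular vectors and all other singular values. We ask whether less conditioning can give much shorter exact intervals. We consider, for large $k$, a random cluster of $2k-1$ signals with about $m$ singular values per noise standard deviation, and let their common strength tend to infinity. In this limit, every confidence set whose *unconditional* coverage is exactly $1-\alpha$ at all matrices of rank at most $2k-1$ has length at least of order $\min(m,k^{1/4})/\log^2k$, with probability nearly $1-\alpha$. The conditional interval has length $O_P(m)$. For $m\le k^{1/4}$ it is therefore optimal at these signals among all exact sets, up to logarithms. In contrast, for $m\ge\log(2k)$ we construct intervals of length $O_P(\log(1/\delta))$ at the same signals, with coverage always within $\delta$ of $1-\alpha$. We also prove lower bounds, with no strong-signal limit, for symmetric matrices and for the middle-ranked of many normal populations.

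## 1. Introduction

### 1.1. Overview

Principal component analysis reports the singular vectors of a data matrix, and it is natural to ask how much true signal lies along each of them. Suppose that $Y=B+E$, where $E$ has independent standard normal entries. If $U_k$ and $V_k$ are the $k$th singular vectors of $Y$, this signal is
$$\tilde\Lambda_k=U_k^TBV_k .$$

Choi, Taylor and Tibshirani (2017) found an exact confidence interval for $\tilde\Lambda_k$ by inverting their conditional singular value (CSV) statistic. This statistic conditions on everything except the $k$th singular value. For testing, they gain power by integrating out some of the conditioning variables. They give no integrated version of the interval, and they leave its width as an open question.

In this paper we exhibit signals at which no exact procedure, conditional or not, does much better than their interval. The signal has $r=2k-1$ nonzero singular values, clustered around a common value $\rho$, with spacing of order $1/m$ near the $k$th. Table 1 summarizes the results.

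**Table 1.** *Order of the length, for large $k$ and in the limit $\rho\to\infty$. Upper bounds hold in probability. The lower bound holds with probability nearly $1-\alpha$.*

| Procedure | Coverage | Length |
|---|---|---|
| CSV interval | exactly $1-\alpha$, conditionally | at most $m$ |
| Any exact set | exactly $1-\alpha$, unconditionally | at least $\min(m,k^{1/4})/\log^2k$ |
| Interval of Section 3, for $m\ge\log r$ | between $1-\alpha$ and $1-\alpha+\delta$ | at most $\log(1/\delta)$ |

For example, take $m=k^{1/4}$. The best exact intervals have length $k^{1/4}$ up to logarithms, and the CSV interval is one of them. A coverage error of $k^{-100}$ is enough to bring the length down to order $\log k$. At these signals, the width of the CSV interval is the cost of exactness itself.

### 1.2. Related work

The CSV interval extends the Kac–Rice interval of Taylor, Loftus and Tibshirani (2016). Perry, Panigrahi, Bien and Witten (2024) use the same conditional law for inference on the proportion of variance explained.

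Conditional intervals are known to be long. Kivaranovic and Leeb (2021) show that polyhedral intervals can have infinite expected length. For the best of several normal populations, Hoff and Tokdar (2025) show that constant coverage given selection implies constant coverage given the unselected data, and hence infinite expected width. Such reductions rest on completeness in exponential families (Fithian, Sun and Taylor, 2014), and they take conditional coverage as a hypothesis.

A common remedy is to ask only for unconditional coverage. See Andrews, Kitagawa and McCloskey (2024), Zrnic and Fithian (2024), Goeman and Solari (2022), and the review of Neufeld, Perry and Witten (2026). The resulting intervals are usually conservative, but exactness is sometimes free. For the larger of two independent normal observations of equal variance, the unadjusted interval keeps its coverage (Benjamini, Hechtlinger and Stark, 2019). We show that exactness can also cost a polynomial factor. We know of no published lower bound for $\tilde\Lambda_k$ under unconditional exactness alone.

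Complex analysis has long been used to study exact procedures (Linnik, 1968). Our main analytic step adapts the sector argument behind the uncertainty principle of Hardy (1933), as used by Vemuri (2008).

### 1.3. Organization of the paper

Section 2 reviews the CSV interval and states the lower bound, together with the matching upper bound. Section 3 constructs nearly exact intervals. Section 4 gives two additional examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. A Lower Bound for Exact Intervals

Throughout, $Y=B+E\in\mathbb R^{N\times p}$ with $N\ge p$. The noise variance is known and scaled to one. We write $Y=\sum_jd_jU_jV_j^T$ with $d_1>\dots>d_p$, and $\tilde\Lambda_j=U_j^TBV_j$. We fix $k\ge2$ with
$$r=2k-1\le p .$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

A confidence set is a jointly measurable set $\mathcal C=\mathcal C(Y,\omega)\subset\mathbb R$, where $\omega$ is an independent randomizer. Its length $|\mathcal C|$ is its Lebesgue measure. We call it **exact** if
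$$\mathbb P_B(\tilde\Lambda_k\in\mathcal C)=1-\alpha\qquad\text{for all $B$ with }\operatorname{rank}(B)\le r. \tag{2.1}$$
This definition involves no conditioning and no invariance, and $\mathcal C$ need not be an interval.

### 2.1. Review of the CSV interval

With respect to Lebesgue measure for $d$ and the uniform measures for $U$ and $V$, the density of $(d,U,V)$ is proportional to
$$Q(d)\exp\Big(\sum_jd_j\tilde\Lambda_j\Big),\qquad Q(d)=e^{-\|d\|^2/2}\prod_jd_j^{N-p}\prod_{i<j}(d_i^2-d_j^2). \tag{2.2}$$
Given everything else, $d_k$ therefore has density proportional to $e^{z\tilde\Lambda_k-\Psi(z)}$ on $(d_{k+1},d_{k-1})$, where
$$\Psi(z)=z^2/2-(N-p)\log z-\sum_{j\ne k}\log|z^2-d_j^2| .$$
Choi, Taylor and Tibshirani (2017) define
$$\mathbb S_{k,\mu}=\frac{\int_{d_k}^{d_{k-1}}e^{z\mu-\Psi(z)}dz}{\int_{d_{k+1}}^{d_{k-1}}e^{z\mu-\Psi(z)}dz},\qquad CI_k=\{\mu:\ \alpha/2<\mathbb S_{k,\mu}<1-\alpha/2\},$$
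and prove that $CI_k$ is exact.

### 2.2. A cluster of strong signals

We call a symmetric $r\times r$ matrix $G$ *standard* if its density is proportional to $\exp(-\operatorname{tr}G^2/2)$. For $1\le m\le\sqrt{r/2}$ and $\rho>0$, let
$$B=\begin{pmatrix}\rho I_r+A&0\\0&0\end{pmatrix},\qquad A=\tau G,\qquad \tau^2=\frac r{m^2}-1\ge1, \tag{2.3}$$
with $G$ standard and independent of $E$. We write $\mathbb P_\rho$ for the joint law of $(B,Y,\omega)$. For large $\rho$, the singular values of $Y$ near $d_k$ have spacing of order $1/m$. Limits in $\rho$ are taken with $N,p,k,m$ fixed. Put
$$m_*=\min(m,r^{1/4}).$$

Our main result says that an exact set covers nearby false values almost as often as it covers the true one.

**Theorem 2.1.** *There are absolute constants $k_0,c,C$ such that the following holds for $k\ge k_0$ and $1\le m\le\sqrt{r/2}$. For every exact set $\mathcal C$, which may depend on $m$ and $\rho$, and every real $\theta$,*
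$$\limsup_{\rho\to\infty}\big|\mathbb P_\rho(\tilde\Lambda_k+\theta\in\mathcal C)-(1-\alpha)\big|\le C\Big(\frac{|\theta|\log^2r}{m_*}+\frac1r\Big). \tag{2.4}$$
*Consequently, for $0<\varepsilon<1$,*
$$\liminf_{\rho\to\infty}\mathbb P_\rho\Big(|\mathcal C|\ge\frac{c\,\varepsilon^2m_*}{\log^2r}\Big)\ge1-\alpha-\varepsilon-\frac Cr. \tag{2.5}$$

The CSV interval attains this bound up to the factor $\log^2r$ whenever $m\le r^{1/4}$.

**Theorem 2.2.** *For $\alpha,\varepsilon\in(0,1)$ there are constants $C_{\alpha,\varepsilon}$ and $k_\varepsilon$ such that, for $k\ge k_\varepsilon$ and $1\le m\le\sqrt{r/2}$,*
$$\limsup_{\rho\to\infty}\mathbb P_\rho\big(|CI_k|>C_{\alpha,\varepsilon}\,m\big)\le\varepsilon .$$

### 2.3. Why exactness acts like conditioning

By (2.2), given the singular vectors, changing $\tilde\Lambda_k$ by $\theta$ tilts the law of the data by $e^{\theta d_k}$. Repulsion between singular values keeps the fluctuations of $d_k$ small, so this tilt is hard to detect. This explains why conditional intervals are long. It does not restrict an unconditional procedure, which may undercover on the rare event that a particular direction is selected.

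Exactness removes this freedom, because any undercoverage must be repaid in other directions. As $\rho\to\infty$, the differences $d_j-\rho$ converge to the eigenvalues $s_1>\dots>s_r$ of a symmetric matrix. Let $\phi_\theta$ denote the conditional probability, given the data, of covering $\tilde\Lambda_k+\theta$ in this limit, and let $\phi$ denote the probability of covering $\tilde\Lambda_k$ given the data and the signal. We show that
$$\mathbb E\big[\phi_\theta e^{\theta s_k}\big]=(1-\alpha)\,\mathbb Ee^{\theta s_k}-\mathbb E\Big[\{\phi-(1-\alpha)\}\sum_{j\ne k}e^{\theta s_j}\Big]. \tag{2.6}$$

The right side involves coverage of the true value only, and it is an entire function of $\theta$. The left side grows slowly on the real axis, since $s_k$ is concentrated. A Phragmén–Lindelöf argument then shows that this function cannot change quickly near zero.

## 3. Nearly Exact Intervals

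We now show that the lower bound disappears when (2.1) is slightly relaxed. The construction bounds $\tilde\Lambda_k$ by averages of the signals attached to somewhat larger and somewhat smaller singular values. These averages are much easier to estimate than a single signal.

Let $g(x)=\sin^2(\pi x)$ on $[0,1]$ and $g=0$ elsewhere. Put $\eta=1/(2\pi m)$. For an integer $a\ge0$, the maps
$$T_a^\pm(x)=x\pm\eta\, g(x-a)$$
are increasing diffeomorphisms of $(0,\infty)$. Applying them to each coordinate of $d$, define
$$\ell_a^\pm=\log\frac{Q(T_a^\pm d)\prod_j(T_a^\pm)'(d_j)}{Q(d)},\qquad M_a=\sum_jg(d_j-a).$$
For $0<\delta\le1/2$, let $t=2\log(12/\delta)$ and $a_\pm=\lfloor d_k\rfloor\pm2$. Our interval is
$$\mathcal C_\delta=\Big[\frac{\ell^-_{a_-}-t}{\eta M_{a_-}}-t,\ \ \frac{t-\ell^+_{a_+}}{\eta M_{a_+}}+t\Big]. \tag{3.1}$$
An endpoint is taken to be infinite if its index is negative or its denominator vanishes. The number $m$ is only a tuning parameter here.

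**Theorem 3.1.**

*(i) For every $m\ge1$ and every $B$, of any rank, $\mathbb P_B(\tilde\Lambda_k\in\mathcal C_\delta)\ge1-\delta$.*

*(ii) For $\varepsilon\in(0,1)$ there are constants $C_\varepsilon$ and $k_\varepsilon$ such that, for $k\ge k_\varepsilon$ and $\log r\le m\le\sqrt{r/2}$,*
$$\limsup_{\rho\to\infty}\mathbb P_\rho\big(|\mathcal C_\delta|>C_\varepsilon\log(1/\delta)\big)\le\varepsilon .$$

To compare this directly with Theorem 2.1, take $\delta<\alpha$ and replace $\mathcal C_\delta$ by the empty set with probability $(\alpha-\delta)/(1-\delta)$. The coverage then lies between $1-\alpha$ and $1-\alpha+\delta$ for every $B$. This randomization serves only to make the comparison. In practice one would report $\mathcal C_\delta$ itself.

## 4. Additional Examples

### 4.1. Symmetric matrices

The limit $\rho\to\infty$ is used only to reduce singular values to eigenvalues. It is not needed when the data are symmetric. Suppose that we observe $S=A+G'$, where $A$ is an unknown symmetric matrix of order $r=2k-1$ and $G'$ is standard. Let $w_k$ be the $k$th eigenvector of $S$.

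**Theorem 4.1.** *Let $k\ge k_0$ and $1\le m\le\sqrt{r/2}$. Suppose that $\mathcal C$ covers $w_k^TAw_k$ with probability exactly $1-\alpha$ for every symmetric $A$. If $A$ is drawn as in (2.3), then (2.4) and (2.5) hold for this target, without the limits.*

### 4.2. The middle of many populations

Let $X\sim N(\mu,I_n)$ with $n=2k-1$, and let $\hat\imath$ be the index of the sample median.

**Theorem 4.2.** *Let $k\ge k_0$. Suppose that $\mathbb P_\mu(\mu_{\hat\imath}\in\mathcal C)=1-\alpha$ for all $\mu\in\mathbb R^n$. Then, for every real $\theta$,*
$$\big|\mathbb P_0(\theta\in\mathcal C)-(1-\alpha)\big|\le C|\theta|\,n^{-1/4}\log n .$$
*In particular, $\mathbb E_0|\mathcal C|\ge c(1-\alpha)^2n^{1/4}/\log n$.*

The Bonferroni interval has coverage at least $1-\alpha$ and length $O(\sqrt{\log(n/\alpha)})$. So in this problem exactness increases the minimax expected length by a polynomial factor.

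## 5. Conclusions

At the strong clustered signals (2.3), with $k$ large and $m\le k^{1/4}$, removing the conditioning from the CSV interval gains at most a logarithmic factor as long as exactness is kept. When $m$ is a power of $k$, allowing a very small coverage error gains a polynomial factor.

The results have three limitations. They concern large $k$ and say nothing about the leading component. In the rectangular model the proof gives no explicit value of $\rho$, and we do not know whether a similar bound holds at moderate signal strength. Finally, the upper and lower bounds do not match for $m$ much larger than $k^{1/4}$. The remark after Lemma 3 shows that closing this gap needs more than the growth estimates used here.

## Appendix

Let $\lambda_1>\dots>\lambda_r$ be the eigenvalues of a standard matrix. We use two published estimates for the Gaussian orthogonal ensemble, written in our normalization.

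First, let $\gamma_j$ be the corresponding quantiles of the semicircle law. For $r/8\le j\le7r/8$, their spacings lie between $cr^{-1/2}$ and $Cr^{-1/2}$, and $|\gamma_k|\le Cr^{-1/2}$. In this range,
$$\mathbb E(\lambda_j-\gamma_j)^2\le C\log r/r \tag{A.1}$$
(Dallaporta, 2012, Theorems 1 and 5, and Section 3 for the real case). Second, for every $j<r$ and $u\ge1/r$,
$$\mathbb P(\lambda_j-\lambda_{j+1}\le u r^{-1/2})\le Cu \tag{A.2}$$
(Nguyen, Tao and Vu, 2017, Corollary 2.2).

Let $J$ be the $N\times p$ matrix with upper left block $I_r$ and zeros elsewhere. The matrix $W=Y-\rho J$ does not depend on $\rho$, so we realize all $\mathbb P_\rho$ on one probability space. For an $N\times p$ matrix $M$, let $\operatorname{sym}M$ be the symmetric part of its upper left $r\times r$ block. Then $G_E=\operatorname{sym}E$ is standard and independent of the remaining components of $E$. Put
$$S=\operatorname{sym}W=A+G_E .$$
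This is $\sqrt r/m$ times a standard matrix. We denote its eigenvalues by $s_1>\dots>s_r$ and its unit eigenvectors by $w_j$.

### A.1. Lemma 1 and Proof

**Lemma 1.** *Almost surely, as $\rho\to\infty$, we have for $j\le r$*
$$d_j-\rho\to s_j,\qquad\operatorname{sym}(U_jV_j^T)\to w_jw_j^T,\qquad\tilde\Lambda_j-\rho\to w_j^TAw_j .$$
*For $j>r$, $d_j\le\|W\|$.*

*Proof.* The last statement is Weyl's inequality. For the others, let $\mathcal D(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, so that $\mathcal D(Y)/\rho=\mathcal D(J)+\mathcal D(W)/\rho$. The eigenspace of $\mathcal D(J)$ for the eigenvalue $1$ consists of the vectors $(w,0,w,0)/\sqrt2$ with $w\in\mathbb R^r$. On this space the quadratic form of $\mathcal D(W)$ is $w^TSw$.

Since $S$ has simple spectrum, analytic perturbation theory gives $d_j/\rho=1+s_j/\rho+O(\rho^{-2})$. Up to a common sign, it also gives $(U_j,V_j)=(w_j,0,w_j,0)+O(\rho^{-1})$. The Rayleigh quotient of $\mathcal D(J)$ is stationary at its eigenvectors, so $U_j^TJV_j=1+O(\rho^{-2})$. The three limits follow. ∎

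### A.2. Lemma 2 and Proof

We need to strengthen the variance bound (A.1) to a bound on all exponential moments.

**Lemma 2.** *For large $k$ and all real $t$, $\ \mathbb Ee^{t\lambda_k}\le\exp(Ct^2\log r/r)$.*

*Proof.* Since $r=2k-1$, the law of $\lambda_k$ is symmetric. Write $\mathbb E_t$ for expectation under the law tilted by $e^{t\lambda_k}$. The second derivative of $\log\mathbb Ee^{t\lambda_k}$ is $\operatorname{Var}_t(\lambda_k)$, so it suffices to bound this by $C\log r/r$ for $t\ge0$.

On the ordered chamber, the negative log density has Hessian $H$ given by
$$b^THb=\sum_jb_j^2+\sum_{i<j}\frac{(b_i-b_j)^2}{(\lambda_i-\lambda_j)^2}.$$
The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}_t(\lambda_k)\le\mathbb E_t(H^{-1})_{kk}$.

Let $I$ be the largest integer with $2^{I+1}\le k/2$. For $0\le i\le I$, define the blocks $D_i=\{j:2^i\le k+1-j<2^{i+1}\}$, so that $D_0=\{k\}$. Let $\bar b_i$ be the mean of $b$ on $D_i$. For $i<I$, put $\Delta_i=\max_{j\in D_{i+1}}\lambda_j-\lambda_k$. Then
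$$(\bar b_i-\bar b_{i+1})^2\le4^{-i}\Delta_i^2\sum_{j\in D_i,\ l\in D_{i+1}}\frac{(b_j-b_l)^2}{(\lambda_j-\lambda_l)^2},\qquad\bar b_I^2\le2^{-I}\sum_jb_j^2 .$$
Write $b_k=\sum_{i<I}(\bar b_i-\bar b_{i+1})+\bar b_I$ and apply Cauchy–Schwarz. This yields
$$(H^{-1})_{kk}=\sup_{b\neq0}\frac{b_k^2}{b^THb}\le2^{-I}+\sum_{i<I}4^{-i}\Delta_i^2. \tag{A.3}$$

We next show that the tilt can only decrease $\mathbb E\Delta_i^2$. Put $a=-\lambda_k$ and $y_j=\lambda_j-\lambda_k$, so that $y_k=0$. The tilted density of $(a,(y_j)_{j\ne k})$ is proportional to
$$\exp\Big(-ta-\frac{ra^2}2+a\sum_jy_j-\frac12\sum_jy_j^2\Big)\prod_{i<j}(y_i-y_j)_+ .$$
Each factor is log-supermodular. Increasing functions of these variables are therefore nonnegatively correlated (Karlin and Rinott, 1980). Since $\Delta_i$ is one of the positive coordinates $y_j$,
$$\frac d{dt}\mathbb E_t\Delta_i^2=-\operatorname{Cov}_t(a,\Delta_i^2)\le0 .$$
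Hence, for $t\ge0$, (A.1) gives $\mathbb E_t\Delta_i^2\le\mathbb E_0\Delta_i^2\le C(4^i+\log r)/r$. Substituting in (A.3) completes the proof. ∎

### A.3. Lemma 3 and Proof

**Lemma 3.** *Let $f$ be an entire function.*

*(a) Let $K,D,v>0$ and $0<\epsilon\le1$. Suppose that, for all real $x$ and $y$,*
$$|f(x+iy)|\le Ke^{D|x|+x^2},\qquad|f(x)|\le K\exp\{\min(vx^2,\ D|x|+\epsilon x^2)\}.$$
*Put $L=D/\epsilon$. Then, for $0<|z|\le L/2$,*
$$\log|f(z)|\le\log K+C|z|^2\{\sqrt\epsilon+v\log(L/|z|)\}.$$

*(b) Suppose that $|f|\le K_1$ on the disc $|z|\le4R$ and $|f|\le K_0$ on $[-R,R]$, where $K_1\ge2$ and $K_0\ge1$. Then $|f'|\le CK_0\log K_1/R$ on $[-R/2,R/2]$.*

*Proof.* (a) We may take $K=1$ and, by symmetry, work in the first quadrant. Consider
$$H(z)=\operatorname{Re}\{Dz+(\epsilon-i\sqrt\epsilon)z^2\}=Dx+\epsilon(x^2-y^2)+2\sqrt\epsilon\,xy .$$
The hypotheses give $\log|f|\le H$ on the rays $y=0$ and $y=x/\sqrt\epsilon$. The sector between them has opening strictly less than $\pi/2$, and $f$ has order at most two. By the Phragmén–Lindelöf principle, $\log|f|\le H$ in this sector. In the rest of the quadrant we have $x^2\le\sqrt\epsilon\,xy$. Thus the subharmonic function
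$$u=\log|f|-2\sqrt\epsilon\,xy$$
satisfies $u\le Dx+\epsilon x^2$ in the whole quadrant. In particular, $u\le2\epsilon L^2$ on $|z|=L$.

The map $w=z^2/L^2$ sends the quarter disc of radius $L$ to the upper half of the unit disc. In this variable, $u\le0$ on $[-1,0]$, $u\le vL^2w$ on $[0,1]$, and $u\le2\epsilon L^2$ on the arc. Define the harmonic functions
$$h_1(w)=\frac1\pi\operatorname{Im}\{w(i\pi-\log w)\},\qquad h_2(w)=\frac2\pi\arg\frac{1+w}{1-w}.$$
On the diameter, $h_1=\max(w,0)$ and $h_2=0$. On the arc, $h_1\ge-1$ and $h_2=1$. Both are bounded, so the maximum principle gives
$$u\le vL^2h_1+(2\epsilon+v)L^2h_2 .$$
For $|w|\le1/4$ we have $h_1\le C|w|\log(1/|w|)$ and $h_2\le C|w|$. This proves (a).

(b) Let $P$ be the Taylor polynomial of $f$ of degree $n=\lceil\log_2K_1\rceil$. Cauchy's estimates give $|f-P|\le1$ on $|z|\le2R$, and so $|f'-P'|\le1/R$ on $[-R,R]$. Also $|P|\le K_0+1$ on $[-R,R]$. Bernstein's inequality gives $|P'(x)|\le n(K_0+1)/\sqrt{R^2-x^2}$, which proves (b). ∎

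*Remark.* For $\epsilon\le3/4$, the function $e^{\epsilon z^2}\cos(\sqrt\epsilon z^2/2)$ satisfies the hypotheses of (a) with $K=1$ and $v=\epsilon$. It falls from one to zero within a distance of order $\epsilon^{-1/4}$. This is the source of the exponent $1/4$ in $m_*$.

### A.4. Proof of Theorem 2.1

Write $\beta=1-\alpha$.

**Step 1: a limiting procedure.** Decompose $A=A_0+A_1$ into independent parts, with $A_1$ standard and $A_0$ equal to $\sqrt{\tau^2-1}$ times a standard matrix. Then $Z=(A_1-G_E)/\sqrt2$ is standard and independent of $(A_0,W)$. Moreover,
$$A=\frac{A_0+S}2+\frac Z{\sqrt2},\qquad A_0+2A_1=S+\sqrt2Z. \tag{A.4}$$

Write $\operatorname{sym}(U_kV_k^T)=n_\rho F_\rho$, where $n_\rho\ge0$ and $F_\rho$ is a symmetric matrix of unit Frobenius norm determined by $W$. By Lemma 1, $n_\rho\to1$ and $F_\rho\to w_kw_k^T$. The variable $\zeta_\rho=\operatorname{tr}(F_\rho Z)$ is standard normal and independent of $(A_0,W)$. By (A.4),
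$$\tilde\Lambda_k=b_\rho+n_\rho\zeta_\rho/\sqrt2,$$
where $b_\rho$ is a function of $(A_0,W)$.

Let $\zeta$ be a standard normal variable independent of $(A_0,W)$, and define
$$\varphi_\rho(A_0,W,\zeta)=\mathbb P_\omega\{b_\rho+n_\rho\zeta/\sqrt2\in\mathcal C(\rho J+W,\omega)\}.$$
Fix the value of $\theta$ in (2.4), and take a sequence of $\rho$ attaining the upper limit there. Along a subsequence, $\varphi_\rho$ converges weak-$*$ in $L^\infty$ to a function $\varphi(A_0,W,\zeta)$ with values in $[0,1]$.

For any real $\theta$, let $L_\theta=e^{\sqrt2\theta\zeta-\theta^2}$. When $n_\rho>0$, adding $\theta$ to $\tilde\Lambda_k$ amounts to shifting $\zeta$ by $\sqrt2\theta/n_\rho$. By Scheffé's lemma, the likelihood ratio of this shift converges in $L^1$ to $L_\theta$. Along the subsequence, therefore,
$$\mathbb P_\rho(\tilde\Lambda_k+\theta\in\mathcal C)\to\mathbb E[\varphi L_\theta]. \tag{A.5}$$

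**Step 2: the identity.** Let $Z'$ be another independent standard matrix. For real $\theta$, put
$$T=\mathbb E_{Z'}\operatorname{tr}\exp\{\theta(A_0+2A_1+i\sqrt2Z')\}.$$
The bound $|\operatorname{tr}e^M|\le re^{\|M\|}$ justifies the integrations and limits in this step. The variable $T$ is a function of $(A_0,A_1)$, and given $(A_0,A_1)$ the coverage is $\beta$ by (2.1). So, for every bounded measurable $\chi$,
$$\mathbb E\big[(1\{\tilde\Lambda_k\in\mathcal C\}-\beta)\,\chi(A_0)\,T\big]=0. \tag{A.6}$$

By (A.4), the matrix in the exponent is $\theta\{S+\sqrt2(Z+iZ')\}$. Condition on $(A_0,W,\zeta_\rho)$ and on $\operatorname{tr}(F_\rho Z')$. The component of $Z+iZ'$ orthogonal to $F_\rho$ then has a law invariant under multiplication by complex numbers of modulus one. By the mean value property of entire functions, we may replace this component by zero. Hence (A.6) becomes
$$\mathbb E[(\varphi_\rho-\beta)\chi(A_0)T_\rho]=0,\qquad T_\rho=\mathbb E_\xi\operatorname{tr}\exp\{\theta(S+\sqrt2(\zeta+i\xi)F_\rho)\},$$
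where $\xi$ is standard normal.

Adding a multiple of $w_kw_k^T$ to $S$ changes only the eigenvalue $s_k$. By dominated convergence,
$$T_\rho\to e^{\theta s_k}L_\theta+\sum_{j\ne k}e^{\theta s_j}\qquad\text{in }L^1 .$$
Write $\mathbb E'$ for expectation given $A_0$. Passing to the limit, and using that $\chi$ is arbitrary, we obtain
$$f(\theta):=\mathbb E'[\varphi L_\theta e^{\theta s_k}]=\beta\,\mathbb E'e^{\theta s_k}-\mathbb E'\Big[(\varphi-\beta)\sum_{j\ne k}e^{\theta s_j}\Big]. \tag{A.7}$$
For almost every $A_0$ this holds for all rational $\theta$, and then for all real $\theta$ by continuity. It is the precise form of (2.6).

Taking $\theta=0$ shows that $f(0)=\beta$. The right side of (A.7) extends $f$ to an entire function. The right and left sides give, respectively,
$$|f(x+iy)|\le\sum_j\mathbb E'e^{xs_j},\qquad0\le f(x)\le\mathbb E'e^{xs_k}. \tag{A.8}$$

**Step 3: growth bounds.** By Lemma 2, $\mathbb Ee^{ts_k}\le e^{vt^2}$ for all real $t$, with $v=C\log r/m^2$. Averaging over $t\sim N(0,1/(4v))$ gives $\mathbb E\exp(s_k^2/8v)\le\sqrt2$. Outside an event of probability $C/r$, the matrix $A_0$ therefore satisfies
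$$\mathbb E'\exp(s_k^2/8v)\le r,\qquad\|A_0\|\le Cr .$$
Fix such an $A_0$. Since $|xs_k|\le s_k^2/8v+2vx^2$,
$$\mathbb E'e^{|xs_k|}\le re^{2vx^2}\qquad\text{for all real }x. \tag{A.9}$$

We need a different bound for very large $x$. The matrix $S-A_0$ is $\sqrt2$ times a standard matrix. The eigenvalue $s_k$ lies between the mean of the $k$ smallest eigenvalues and the mean of the $k$ largest. These two means are $k^{-1/2}$-Lipschitz in the Frobenius norm, and the operator norm is $1$-Lipschitz. Gaussian concentration gives, with $D=Cr$,
$$\mathbb E'e^{xs_k}\le e^{D|x|+x^2/k},\qquad\sum_j\mathbb E'e^{xs_j}\le re^{D|x|+x^2}. \tag{A.10}$$

**Step 4: slow variation.** By (A.8)–(A.10), Lemma 3(a) applies with $K=r$, $\epsilon=1/k$, and $2v$ in place of $v$. Here $L\le Cr^2$. Take $R=m_*/\log r$, so that
$$R^2\sqrt\epsilon\le C,\qquad R^2v\log r\le C,\qquad\log(L/4R)\le C\log r .$$
It follows that $|f|\le Cr$ on the circle $|z|=4R$, and hence on the disc. By Jensen's inequality and (A.9),
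$$\mathbb E'e^{2R|s_k|}\le\big(\mathbb E'e^{2R|s_k|\log r}\big)^{1/\log r}\le\exp(1+8vR^2\log r)\le C .$$
Thus $|f|\le C$ on $[-R,R]$. Lemma 3(b) now gives
$$|f(\theta)-\beta|\le C|\theta|\log r/R\qquad\text{for }|\theta|\le R/2 .$$
In the same range,
$$|f(\theta)-\mathbb E'[\varphi L_\theta]|\le\mathbb E'|e^{\theta s_k}-1|\le\frac{|\theta|}R\,\mathbb E'e^{2R|s_k|}\le\frac{C|\theta|}R .$$
For the exceptional $A_0$, we use $0\le\mathbb E'[\varphi L_\theta]\le1$. Averaging over $A_0$ and applying (A.5) proves (2.4) for $|\theta|\le R/2$. For larger $|\theta|$ the bound is trivial.

**Step 5: length.** Let $C$ be the constant in (2.4), and put $h=\varepsilon m_*/(2C\log^2r)$. Let $q\in[0,1]$ be the fraction of $[\tilde\Lambda_k-h,\tilde\Lambda_k+h]$ contained in $\mathcal C$. By (2.4), Fubini's theorem and Fatou's lemma,
$$\liminf_{\rho\to\infty}\mathbb E_\rho q\ge\beta-\varepsilon/2-C/r .$$
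Also $\mathbb P_\rho(q\ge\varepsilon/2)\ge\mathbb E_\rho q-\varepsilon/2$, and $q\ge\varepsilon/2$ implies $|\mathcal C|\ge\varepsilon h$. This proves (2.5). ∎

### A.5. Proof of Theorem 2.2

We first prove a deterministic bound. The function $\Psi$ is convex on $(d_{k+1},d_{k-1})$, with
$$\Psi''(z)=1+\frac{N-p}{z^2}+\sum_{j\ne k}\Big\{\frac1{(z-d_j)^2}+\frac1{(z+d_j)^2}\Big\}.$$
Put $h=2\sqrt{\Psi''(d_k)}$. Then $1/h$ is at most half the distance from $d_k$ to either neighbor. Hence $\Psi''(z)\le h^2$ for $|z-d_k|\le1/h$.

Let $\mu=\Psi'(d_k)+uh$ with $u>0$. Relative to its value at $d_k$, the function $e^{z\mu-\Psi(z)}$ at $z=d_k+x$ is at most $e^{uhx}$. For $|x|\le1/h$ it is at least $e^{uhx-1/2}$. Comparing the masses on the two sides of $d_k$ gives
$$1-\mathbb S_{k,\mu}\le\sqrt e/(e^u-1).$$
In the same way, $\mathbb S_{k,\mu}$ obeys this bound when $\mu=\Psi'(d_k)-uh$. Therefore
$$|CI_k|\le4\log(1+2\sqrt e/\alpha)\sqrt{\Psi''(d_k)} .$$
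By Lemma 1, $\Psi''(d_k)\to1+\sum_{j\ne k}(s_j-s_k)^{-2}$.

If $|\lambda_{k\pm l}-\lambda_k|\le ulr^{-1/2}$, then at least half of the $l$ intervening gaps are at most $2ur^{-1/2}$. By (A.2) and Markov's inequality, this has probability at most $Cu$. Apply this with $l=2^i$ and $u=\varepsilon2^{-i/4}$, which exceeds $1/r$ for large $k$. Outside an event of probability $C\varepsilon$,
$$\sum_{j\ne k}(\lambda_j-\lambda_k)^{-2}\le2\sum_{i\ge0}\frac{2^i\,r}{\varepsilon^22^{3i/2}}\le\frac{Cr}{\varepsilon^2}.$$
After rescaling, $\sum_{j\ne k}(s_j-s_k)^{-2}\le Cm^2/\varepsilon^2$. Replacing $\varepsilon$ by a small multiple of itself completes the proof. ∎

### A.6. Proof of Theorem 3.1

When $M_a>0$, write $\bar\Lambda_a=M_a^{-1}\sum_jg(d_j-a)\tilde\Lambda_j$. When $M_a=0$, interpret $M_a\bar\Lambda_a$ as zero.

**Part (i).** Condition on $(U,V)$ and change variables by $T_a^\pm$ in (2.2). This is the usual change of variables behind the loop equations of random matrix theory. It gives
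$$\mathbb E_B\exp(\ell_a^\pm\pm\eta M_a\bar\Lambda_a)=1 .$$
Hence, for each fixed $a$, each sign and each $u>0$,
$$\mathbb P_B(\ell_a^\pm\pm\eta M_a\bar\Lambda_a>u)\le e^{-u}. \tag{A.11}$$

Next condition on $d$, and exchange columns $j$ and $k$ in both $U$ and $V$. This preserves the uniform measures, so (2.2) gives
$$\mathbb E_B\big[\exp\{(d_j-d_k)(\tilde\Lambda_k-\tilde\Lambda_j)\}\mid d\big]=1 .$$
Every index contributing to $\bar\Lambda_{a_+}$ has $d_j-d_k\ge1$. For such $j$, Jensen's inequality gives $\mathbb E_B[e^{\tilde\Lambda_k-\tilde\Lambda_j}\mid d]\le1$. By convexity, $\mathbb E_B[e^{\tilde\Lambda_k-\bar\Lambda_{a_+}}\mid d]\le1$. The lower window is handled in the same way. So, outside an event of probability $2e^{-t}$,
$$\bar\Lambda_{a_-}-t\le\tilde\Lambda_k\le\bar\Lambda_{a_+}+t,$$
each inequality being asserted when the corresponding endpoint in (3.1) is finite.

Since $d_k$ is $1$-Lipschitz in $E$, we have $|d_k-\mathbb E_Bd_k|\le\sqrt{2t}$ outside an event of probability $2e^{-t}$. This leaves at most $2\sqrt{2t}+2$ possible values for each of $a_+$ and $a_-$. Apply (A.11) with $u=t$ to each of them. The total probability of noncoverage is at most
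$$(8+4\sqrt{2t})e^{-t}\le12e^{-t/2}=\delta .$$

**Part (ii).** Each assertion below holds outside an event whose probability has upper limit at most $C\varepsilon+C/\log r$ as $\rho\to\infty$.

Put $\gamma_j'=\sqrt r\gamma_j/m$. For $r/8\le j\le7r/8$, these points have spacing of order $1/m$. By (A.1) and $m\ge\log r$,
$$\mathbb E(s_j-\gamma'_j)^2\le C/\log r. \tag{A.12}$$
By Lemma 1 we may thus assume that $|d_k-\rho|<1$. Then $a_\pm$ belong to the set of at most nine integers $a$ with $|a-\rho|\le4$. We prove three estimates for each such $a$.

*The windows are well filled.* At least $cm$ of the points $\gamma_j'$ lie in the middle third of $[a-\rho,a-\rho+1]$. By (A.12) and Markov's inequality, at least half of the corresponding $s_j$ are within $1/10$ of $\gamma'_j$. By Lemma 1, $M_a\ge cm$, and so $\eta M_a\ge c$.

*The two changes of variables nearly cancel.* Put $\Gamma_a=-\ell_a^+-\ell_a^-$, $g_j=g(d_j-a)$ and $g_j'=g'(d_j-a)$. Multiply the corresponding factors for the two signs, and use $-\log(1-y)\le2y$ for $0\le y\le1/4$. This gives
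$$\Gamma_a\le2\eta^2\Big\{\sum_j(g_j^2+g_j'^2)+\sum_{i<j}\Big(\frac{g_i-g_j}{d_i-d_j}\Big)^2\Big\}+o(1).$$
The $o(1)$ term comes from the factors $d_j$ and $d_i+d_j$ of $Q$, and vanishes as $\rho\to\infty$.

A pair contributes to the double sum only if one of its members is within $5$ of $\rho$. If the other member is $d_j$, the contribution is at most $C/\{1+(d_j-\rho)^2\}$. Hence
$$\Gamma_a\le C\eta^2(\Sigma+\Sigma^2)+o(1),\qquad\Sigma=\sum_{j\le r}\frac1{1+s_j^2}.$$
The inequality $(1+s^2)^{-1}\le2\{1+(s-\gamma)^2\}/(1+\gamma^2)$ and (A.12) show that the terms with $r/8\le j\le7r/8$ have total expectation at most $Cm$. Applying (A.12) at the two ends of this range shows that all other indices have $|s_j|\ge cr/m$. They contribute at most $Cm^2/r\le C$. Thus $\Sigma\le Cm/\varepsilon$ and $\Gamma_a\le C/\varepsilon^2$.

*The averages are close to $\rho$.* Put $\kappa=\tau^2/(1+\tau^2)$. Given $W$, the matrix $A$ is $\kappa S$ plus $\sqrt\kappa$ times a standard matrix. The variables $w_j^TAw_j$ are therefore conditionally independent, with laws $N(\kappa s_j,\kappa)$. The weights in $\bar\Lambda_a$ depend only on $W$ and sum to one. By Lemma 1, $|\bar\Lambda_a-\rho|\le C/\varepsilon$.

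Finally, apply (A.11) with $u=\log(1/\varepsilon)$ to both signs. It gives
$$\max\Big(\frac{t-\ell_a^+}{\eta M_a}-\bar\Lambda_a,\ \ \bar\Lambda_a-\frac{\ell_a^--t}{\eta M_a}\Big)\le\frac{t+u+\Gamma_a}{\eta M_a}\le C(t+\varepsilon^{-2}).$$
Together with the third estimate, this yields $|\mathcal C_\delta|\le C(t+\varepsilon^{-2})$. Rescaling $\varepsilon$ and taking $k$ large completes the proof. ∎

### A.7. Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, repeat Section A.4 with $W=S$, $n_\rho=1$ and $F_\rho=w_kw_k^T$. Nothing depends on $\rho$, so (A.5) is an equality and no limit is needed. ∎

For Theorem 4.2, let $s_1>\dots>s_n$ be the ordered coordinates of $X$. Put $\varphi(X,\theta)=\mathbb P_\omega(\theta\in\mathcal C)$ and $\beta=1-\alpha$. Exactness at $\mu=\theta e_i$ says that
$$\mathbb E_0\big[\{\varphi(X,\theta\,1\{\hat\imath=i\})-\beta\}e^{\theta X_i}\big]=0 .$$
Summing over $i$ gives
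$$f(\theta):=\mathbb E_0[\varphi(X,\theta)e^{\theta s_k}]=\beta\,\mathbb E_0e^{\theta s_k}-\mathbb E_0\Big[\{\varphi(X,0)-\beta\}\sum_{j\ne k}e^{\theta s_j}\Big].$$
So $f$ extends to an entire function with $f(0)=\beta$ and $|f(x+iy)|\le ne^{x^2/2}$.

The median $s_k$ has a symmetric density proportional to $\{\Phi(1-\Phi)\}^{k-1}\Phi'$, where $\Phi$ is the standard normal distribution function. The normal hazard rate is increasing and convex, with derivative $2/\pi$ at zero. The negative logarithm of this density therefore has second derivative at least $2k/\pi$. By the Brascamp–Lieb inequality applied to its tilts,
$$0\le f(x)\le\mathbb E_0e^{xs_k}\le e^{x^2/k}.$$

Apply Lemma 3(a) with $K=n$, $D=1$ and $v=\epsilon=1/k$, and take $R=n^{1/4}$. Then $|f|\le Cn$ on $|z|\le4R$, and $\mathbb E_0e^{2R|s_k|}\le C$. The rest of Step 4 in Section A.4 gives
$$|\mathbb P_0(\theta\in\mathcal C)-\beta|\le C|\theta|\log n/R .$$
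Integrating over $|\theta|\le\beta R/(2C\log n)$ gives the bound on the expected length. ∎
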